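# A short proof of consistency for multi-level subgraph detection in network-based vector-on-matrix regression

Claude

*Autonomous unpublished manuscript*

## Abstract

The MOAT method of Lu et al. (2023a) relates structural imaging measures to the functional connectome by maximizing a two-level subgraph density. Its main theorem asserts that the extracted subgraphs recover the nonzero regression coefficients exactly, with probability tending to one. The printed statement lists no hypotheses, and we show that it is false without some. We then prove its full conclusion under explicit conditions, using one averaging inequality. When subgraphs are extracted one at a time, the proof covers any number of region-disjoint subnetworks, arbitrary nonzero effect sizes, and the whole tuning range $1<\lambda_1,\lambda_2<2$. The same inequality handles simultaneous extraction of planted cliques. No concentration bound, spectral estimate, or independence between test statistics is needed.

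***Keywords:*** consistency, dense subgraph, exact recovery, multi-level graph, brain connectome

## 1 Introduction

Multimodal brain studies often record a vector of structural imaging (SI) measures and a matrix of functional connectivity (FC) measures for each participant. A basic question is which SIs are associated with which FCs. Lu et al. (2023a) score every SI-FC pair and then search for a set of SIs and a set of brain regions on which the scores are dense. Their Theorem 1 states that this search is consistent as the number of participants grows.

Earlier work on such searches falls into two groups. The first recovers planted blocks by convex or spectral methods. Bombina and Ames (2019) analyze a convex relaxation for a submatrix of prescribed size, and Lu et al. (2023b) prove consistency for a related connectome criterion under eigenvalue conditions. The second group divides the total weight of a subgraph by a power of its size. Kawase and Miyauchi (2017) study the optimization problem, and Wu et al. (2020) apply adaptive densities to connectomes. The closest work is Park et al. (2026), who give recovery guarantees for a single-level bipartite procedure. Their Proposition 2 describes when a block is optimal through its comparisons with all competing blocks. None of these papers treats the two-level MOAT criterion.

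Our proof combines two familiar ideas. The density of a disconnected graph is an average of the densities of its components (see, for example, Fang et al., 2019, Lemma 3). Also, maximizers of a convergent criterion approach maximizers of its limit (van der Vaart, 1998, Section 5.2). The shortcut is that the theorem concerns only the *union* of the extracted subgraphs. We therefore need not identify any maximizer. It suffices that each one lies inside a true subnetwork and contains something new.

This note makes three contributions. First, it gives a short proof of consistency for sequential extraction, contained in Appendices A.1 and A.2. Second, it derives consistency for joint extraction from the same inequality. Third, it gives counterexamples showing why conditions are required. In particular, the literal unconditional statement cannot be proved.

We worked from the main text of the October 2023 version of Lu et al. (2023a). Its Appendix B.2, which contains the original proof and may impose further hypotheses, was not available to us. We therefore cannot compare the two proofs line by line, and we know of no other proof.

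Section 2 gives the model and the results, Section 3 the counterexamples, and Section 4 a discussion. Proofs are in the appendices.

## 2 The method

### 2.1 Data and problem set up

Let $S=\{1,\dots,m\}$ index the SIs and $V=\{1,\dots,n\}$ the brain regions. Write $K(V')$ for the set of unordered pairs in $V'\subseteq V$, so that $F=K(V)$ indexes the FCs. Each of $D$ independent subjects follows the model

$$
g(y_e)=\theta^0_e+\sum_{k\in S}\beta_{e,k}x_k+\boldsymbol\alpha_e^{T}\boldsymbol\eta+\varepsilon_e,\qquad e\in F. \tag{1}
$$

Here $\boldsymbol\eta$ holds $P$ confounders, and the error is centered and uncorrelated with the regressors. As in the original theorem, $m$, $n$ and $\boldsymbol\beta$ are fixed while $D\to\infty$.

We call $(k,e)\in S\times F$ a *cell*. There are $N=m\binom n2$ cells. Let $H=\{(k,e):\beta_{e,k}\ne0\}$, and let $\mathbf U^*$ be its indicator matrix. For an array $u$ and a set $Z$ of cells, $u(Z)$ denotes the sum of $u$ over $Z$.

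The method takes as input scores $a_{e,k}\ge0$ and a cut-off $r=r_D\ge0$. We require that the individual tests be consistent.

**Condition (S).** There are positive constants $\sigma_D$, with $\sigma_D\equiv1$ or $\sigma_D\to\infty$, and a fixed array $w\ge0$ with support $H$, such that $a/\sigma_D\to w$ in probability. Moreover, $\{(k,e):a_{e,k}>r\}=H$ with probability tending to one.

Appendix B verifies (S) for $-\log p$, absolute $t$-statistics, absolute partial correlations, and their thresholded or binarized versions. Besides standard moment and rank conditions, it needs only that the fitted regressions have the same population support as (1). The scores may be arbitrarily dependent.

### 2.2 Multi-level graph model

MOAT reports a union of products of an SI set and an FC set. Our structural condition says that the truth has this form, with different subnetworks occupying different regions.

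**Condition (B).** $H=\bigcup_{c=1}^C S_c\times F_c$, where $S_c\subseteq S$ and $F_c\subseteq K(V_c)$ are nonempty and $V_1,\dots,V_C\subseteq V$ are disjoint.

The sets $S_c$ may overlap, and the graphs $(V_c;F_c)$ need not be complete.

For the observed second-level graph, let $E$ be the set of FCs with at least one score above $r$, and put $E[V']=E\cap K(V')$. We take the variables $f_{ij}$ of Lu et al. (2023a) to be the indicators of $E$, in line with the density formulas in their Section 2.5 and Algorithm 2. Remark 1 covers other readings.

### 2.3 Subnetwork estimation and its consistency

A *candidate* is a pair $(S',V')$ with $\emptyset\neq S'\subseteq S$, $V'\subseteq V$ and $|V'|\ge2$. The MOAT criterion is nondecreasing in the selected FC set $F'\subseteq E[V']$, so we take $F'=E[V']$. The candidate then selects the cells $S'\times E[V']$. Its contribution to objective (5) of Lu et al. (2023a) is

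$$
Q(S',V')=\frac{a(S'\times E[V'])}{\Big(|S'|\binom{|V'|}2\Big)^{\lambda_1/2}}+\frac{|E[V']|}{|V'|^{\lambda_2}}. \tag{2}
$$

That objective is a sum of such terms, but it specifies neither their number nor how the subgraphs may overlap. With no restriction, its maximizer would simply repeat the best candidate. We treat two ways of completing the definition. Ties may be broken arbitrarily in both.

- **Sequential extraction.** While some score exceeds $r$, maximize $Q$, record the selected cells, set their scores to zero, and recompute $E$. Run at most $N$ rounds. This follows the extract-and-mask scheme of their Algorithm 1, with exact maximization, masking by zero instead of the median, and stopping by the cut-off instead of the overall density.
- **Joint extraction.** Maximize the sum of $Q$ over $C$ candidates with disjoint SI sets and disjoint region sets.

In either case, $\hat{\mathbf U}$ is the indicator matrix of the union of the selected cells.

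Put $b=\lim1/\sigma_D\in\{0,1\}$. For an array $u\ge0$, let $E_u=\{e:u_{e,k}>0\text{ for some }k\}$ and define the limiting criterion

$$
q_u(S',V')=\frac{u(S'\times K(V'))}{\Big(|S'|\binom{|V'|}2\Big)^{\lambda_1/2}}+b\,\frac{|E_u[V']|}{|V'|^{\lambda_2}}, \tag{3}
$$

with $q_u(S',V')=0$ when $|V'|<2$.

**Theorem 1 (Consistency of subgraph detection).** *Assume (S), and let $\lambda_1,\lambda_2\in(1,2)$. In each case below, $\mathbb P(\hat{\mathbf U}=\mathbf U^*)\to1$ as $D\to\infty$. Hence, for every $\epsilon>0$,*

$$
\mathbb P\big(\|\mathbf U^*-\hat{\mathbf U}\|_F<\epsilon\big)\to1 .
$$

*(a) Extraction is sequential and (B) holds.*

*(b) Extraction is sequential, $H$ is arbitrary, $\sigma_D\to\infty$, and $N^{\lambda_1/2}>N-1$.*

*(c) Extraction is joint, (B) holds with $C\geq1$, the $S_c$ are disjoint, $F_c=K(V_c)$, and $w$ is constant on each $S_c\times F_c$. In addition, the values $M_c=q_w(S_c,V_c)$ satisfy*

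$$
(2^{\gamma}-1)\max_cM_c<\min_cM_c,\qquad \gamma=\max\Big\{0,\ \tfrac32\lambda_1-2,\ b(\lambda_2-1)\Big\}. \tag{4}
$$

Part (a) is the main result. It requires neither knowledge of $C$ nor any relation between effect sizes. Part (b) shows that every support is recovered when $\lambda_1$ is close enough to $2$, although this range is narrow.

Part (c) concerns planted cliques, the structure simulated by Lu et al. (2023a). Since $\gamma<1$, inequality (4) is automatic when $C=1$. It is also automatic when $\sigma_D\to\infty$ and $\lambda_1\le4/3$. This includes the choice $a=-\log p$, $\lambda_1=1.25$ made in their data analysis. Appendices A.2 and A.3 contain the proofs.

**Remark 1.** One may instead let a candidate select all of $S'\times K(V')$ and allow any values $f_{ij}\in[0,1]$ in the second term. If $\sigma_D\to\infty$, the limit is still (3) with $b=0$. The same proofs then apply, provided $F_c=K(V_c)$ in (B).

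**Remark 2.** By a union bound, $(\lambda_1,\lambda_2)$ may be chosen by any data-driven rule from a fixed finite grid of values satisfying the hypotheses. This covers a Kullback–Leibler grid search.

### 2.4 Exclusion of false positives

The theorem rests on the fact that both terms of (3) penalize a candidate that spreads over several subnetworks.

**Lemma 1.** *Assume (B), let $u\ge0$ vanish outside $H$, and let $\lambda=\min(\lambda_1,\lambda_2)>1$. For every candidate, with $z_c=|V'\cap V_c|/|V'|$,*

$$
q_u(S',V')\le\sum_{c=1}^C z_c^{\lambda}\,q_u(S',V'\cap V_c). \tag{5}
$$

*The coefficients $z_c^\lambda$ sum to at most one, and to less than one unless $V'$ lies in a single $V_c$. If $u\neq0$, every maximizer $(S',V')$ of $q_u$ has $u(S'\times K(V'))>0$ and satisfies $S'\subseteq S_c$ and $V'\subseteq V_c$ for some $c$.*

The proof is in Appendix A.1. The lemma asks nothing about the sizes of the entries of $u$. It therefore remains applicable after any set of cells has been masked.

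## 3 Synthetic counterexamples

### 3.1 Synthetic data

In Examples 1–3, take independent standard normal SIs and no confounders. Let $y_e=\sum_k\beta_{e,k}x_k+\varepsilon_e$, with independent normal errors of variance $1-\sum_k\beta_{e,k}^2>0$. Use $a=-\log p$ and $r=\sqrt D$.

By Appendix B, (S) holds with $b=0$ and $w_{e,k}=-\frac12\log(1-\beta_{e,k}^2)$. Every nonnegative array thus occurs as $w$ up to a positive factor, and that factor does not affect the maximizers. By the first paragraph of Appendix A.2, it suffices to examine $q_w$. Each failure below occurs with probability tending to one. Write $s=1-\lambda_1/2$.

### 3.2 Failures of consistency

**Example 1 (The unconditional statement is false for every $\lambda_1,\lambda_2\in(1,2)$).** Take $m=2$ and $n\ge4$ with $2s(n-1)>1$, so that $N=n(n-1)$. Let $w$ equal $0$ on one cell and $1$ on all the others. Then $E_w=F$, and the full candidate $(S,V)$ has value $N^s(1-1/N)$.

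Any other candidate has $|S'|\binom{|V'|}2\le N(1-2/n)$. Its value is therefore at most

$$
N^s(1-2/n)^s\le N^s(1-2s/n)<N^s(1-1/N).
$$

Sequential extraction and joint extraction of one subgraph both select the null cell, so $\|\mathbf U^*-\hat{\mathbf U}\|_F\ge1$.

Adding unassociated SIs and regions leaves the maximizer unchanged. The result is a subnetwork with density $1-1/N$ inside and $0$ outside, which satisfies the density model (2) of Lu et al. (2023a). Thus that model cannot replace (B).

**Example 2 (Joint extraction needs a condition on effect sizes).** Take $m=n=2$ and $w=(1,\delta)$, with $0<\delta<2^{\lambda_1/2}-1$. Condition (B) holds with $C=1$. Since $(1+\delta)/2^{\lambda_1/2}<1$, joint extraction misses the second SI.

**Example 3 (The constant in (4) is sharp when $b=0$).** Let $\lambda_1>4/3$. Take one complete subnetwork with two SIs, $2v$ regions and unit weights, so that $M_1=\big(2\binom{2v}2\big)^s$. On a new SI and two new regions, add one cell of weight $M_2=\kappa M_1$, where $0<\kappa<2^\gamma-1$.

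Split the first subnetwork into two candidates, each with one SI and $v$ regions. Their total value satisfies

$$
2\tbinom v2^{s}\big/M_1\longrightarrow 2^{1-3s}=2^\gamma>1+\kappa\qquad(v\to\infty).
$$

For large $v$, the split beats the true pair of subnetworks. The true pair is the only admissible pair that selects exactly $H$, so joint extraction fails.

**Example 4 (Condition (S) cannot be omitted).** Take $m=n=2$, standard normal SIs with correlation $\tau\in(0,1)$, and $y=x_1+\varepsilon$ with independent standard normal noise. Score each SI by $-\log p$ from its own regression. By Appendix B, the limits satisfy $w_2<w_1$, and $w_2/w_1\to1$ as $\tau\to1$. Once $w_2/w_1>2^{\lambda_1/2}-1$, both SIs are selected, although the second coefficient is zero.

## 4 Discussion

Sequential extraction is consistent because every round stays inside the true support and makes progress. Inequality (5) supplies the first property, and it explains why exponents larger than one are the natural choice at both levels.

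Like the original statement, our theorem concerns exact optimization in fixed dimension. It gives no guarantee for greedy peeling or for growing $m$ and $n$. In this regime, thresholding alone is also consistent. The content of the theorem is that grouping cells into subnetworks preserves consistency, which Examples 1–3 show is not automatic. Finally, sequential extraction may return a subnetwork in several pieces, whereas joint extraction under (c) recovers each subnetwork separately.

## Appendix A. Proofs

### A.1 Proof of Lemma 1

By (B), each numerator in (3) is the sum of the corresponding numerators for the pieces $(S',V'\cap V_c)$. Since $\binom{|V'\cap V_c|}2\le z_c^2\binom{|V'|}2$, each denominator for the $c$th piece is at most $z_c^\lambda$ times the original denominator. This proves (5). The claim about the coefficients follows from $\sum_cz_c\le1$ and $\lambda>1$.

Now let $u\ne0$, and let $(S',V')$ attain the maximum $M>0$. Inequality (5) gives $M\le M\sum_cz_c^\lambda$, so $V'\subseteq V_c$ for some $c$.

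Since $M>0$, the set $E_u[V']$ is nonempty. The first numerator is then positive, for otherwise replacing $S'$ by $S$ would increase $q_u$. An SI outside $S_c$ contributes nothing to that numerator, so deleting it would increase $q_u$. Hence $S'\subseteq S_c$. ∎

### A.2 Proof of Theorem 1(a) and (b)

Suppose finitely many random variables converge in probability to constants. With probability tending to one, every index that maximizes the variables also maximizes the limits. Indeed, each of the finitely many strict inequalities between limits holds for the variables with probability tending to one.

For $Z\subseteq H$, let $Q^Z$ be the criterion after masking $Z$, and let $w^Z$ be $w$ with its entries on $Z$ set to zero. By (S), with probability tending to one the scores above $r$ are exactly those on $H$. In that case the recomputed graph is $E_{w^Z}$. Hence $Q^Z/\sigma_D\to q_{w^Z}$ in probability at every candidate.

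There are finitely many sets $Z$. So, with probability tending to one, it is also true for all $Z\subseteq H$ at once that every maximizer of $Q^Z$ maximizes $q_{w^Z}$. We work on the intersection of these two events.

**(a)** Suppose the set $Z$ of recorded cells, initially empty, is a proper subset of $H$. Some score still exceeds $r$, so another round takes place. By Lemma 1 with $u=w^Z$, the cells selected in that round lie in some $S_c\times F_c\subseteq H$ and include a cell outside $Z$. The procedure therefore reaches $Z=H$ in at most $|H|$ rounds, and then stops. ∎

**(b)** Here $b=0$. Let $u=w^Z\neq0$. If a candidate with $L=|S'|\binom{|V'|}2$ selects a cell outside $H$, its value is at most

$$
\frac{L-1}{L^{\lambda_1/2}}\max u\le\frac{N-1}{N^{\lambda_1/2}}\max u<\max u .
$$

The heaviest single cell has value $\max u$. So every maximizer selects only cells of $H$, including one with positive weight, and the argument for (a) applies. ∎

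### A.3 Proof of Theorem 1(c)

There are finitely many admissible families. By the first paragraph of A.2, it suffices to show that the true family uniquely maximizes the sum of $q_w$, up to order. Write $M_c=M_c'+M_c''$ for the two terms of (3), and put $s=1-\lambda_1/2$.

Assign each candidate $(S',V')$ of an admissible family to an index $c$ that maximizes $q_w(S',V'\cap V_c)$. Put

$$
\xi=\frac{|S'\cap S_c|}{|S_c|},\qquad \zeta=\frac{|V'\cap V_c|}{|V_c|},\qquad h=\frac{\xi+2\zeta}3 .
$$

Then

$$
\begin{aligned}
q_w(S',V')&\le q_w(S',V'\cap V_c)\\
&\le(\xi\zeta^2)^sM_c'+\zeta^{2-\lambda_2}M_c''\\
&\le h^{1-\gamma}M_c'+\zeta^{1-\gamma}M_c''.
\end{aligned} \tag{6}
$$

The first line follows from (5). The second uses the constancy of $w$ on the subnetwork, $|S'|\ge|S'\cap S_c|$, and $\binom{|V'\cap V_c|}2\le\zeta^2\binom{|V_c|}2$. The third uses the arithmetic–geometric mean inequality $\xi\zeta^2\le h^3$, together with $3s\ge1-\gamma$ and, when $M_c''\ne0$, $2-\lambda_2\ge1-\gamma$.

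Suppose $j_c\ge1$ candidates are assigned to $c$. By disjointness, their values of $h$ sum to at most one, as do their values of $\zeta$. By concavity of $x^{1-\gamma}$ and of $x^\gamma$, their total value is at most

$$
j_c^{\gamma}M_c\le M_c+(j_c-1)(2^\gamma-1)M_c .
$$

Let $\ell$ be the number of indices that receive no candidate. There are $C$ candidates, so $\sum_{c:j_c\ge1}(j_c-1)=\ell$. The value of the family is therefore at most

$$
\sum_cM_c-\ell\Big\{\min_cM_c-(2^\gamma-1)\max_cM_c\Big\}.
$$

The true family has value $\sum_cM_c$. By (4), a maximizing family has $\ell=0$, so it assigns exactly one candidate to each $c$, and that candidate has value $M_c$.

Since $M_c'>0$, (6) forces $\xi=\zeta=1$, that is, $S'\supseteq S_c$ and $V'\supseteq V_c$. If $V'\neq V_c$, the first inequality of (6) would be strict by Lemma 1. Thus $V'=V_c$. Extra SIs would only enlarge the first denominator, so $S'=S_c$. ∎

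## Appendix B. Verification of Condition (S)

Assume that the subjects are independent and identically distributed. For each cell, assume that $(x_k,\boldsymbol\eta,g(y_e))$ has finite fourth moments and a nonsingular covariance matrix. Let $\rho=\rho_{e,k}$ be the correlation of $x_k$ and $g(y_e)$ after linear adjustment for $\boldsymbol\eta$, and let $\hat\rho$ be its sample version. The central limit theorem and the delta method give $\hat\rho=\rho+O_P(D^{-1/2})$.

The least-squares $t$-statistic is $T=\sqrt d\,\hat\rho/\sqrt{1-\hat\rho^2}$, where $d=D-P-2$. Let $p$ be its nominal two-sided Student $p$-value. The scores have the following limits.

| Score $a$ | $\sigma_D$ | Limit of $a/\sigma_D$ | Size of $a$ if $\rho=0$ | Cut-off $r$ |
|---|---|---|---|---|
| $\lvert\hat\rho\rvert$ | $1$ | $\lvert\rho\rvert$ | $O_P(D^{-1/2})$ | $D^{-1/4}$ |
| $\lvert T\rvert$ | $\sqrt D$ | $\lvert\rho\rvert/\sqrt{1-\rho^2}$ | $O_P(1)$ | $D^{1/4}$ |
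| $-\log p$ | $D$ | $-\frac12\log(1-\rho^2)$ | $O_P(1)$ | $\sqrt D$ |

The first two rows are immediate. For the third, a change of variables in the Student density gives

$$
p=\frac{I_d(|\hat\rho|)}{I_d(0)},\qquad I_d(x)=\int_x^1(1-v^2)^{d/2-1}\,dv .
$$

Since $L^q$ norms on a bounded interval converge to the supremum norm, $d^{-1}\log I_d(x)\to\frac12\log(1-x^2)$ for each $x\in[0,1)$. The functions $I_d$ are monotone and the limit is continuous, so we may substitute $|\hat\rho|$, which converges in probability to $|\rho|<1$. This gives the stated limit. If $\rho=0$, then $T=O_P(1)$, and convergence of the Student laws to the normal law gives $-\log p=O_P(1)$.

There are finitely many cells, so each row satisfies (S) provided that

$$
\rho_{e,k}\ne0\iff\beta_{e,k}\ne0 . \tag{7}
$$

Property (7) holds if the SIs are uncorrelated after adjustment for $\boldsymbol\eta$. In that case, by (1), the adjusted covariance of $x_k$ and $g(y_e)$ is $\beta_{e,k}$ times the adjusted variance of $x_k$. The same identity gives (7) for correlated SIs when the other SIs are included among the adjustment variables.

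Finally, if $a$ satisfies (S), so does $a\,\mathbf 1\{a>r\}$. So does $\mathbf 1\{a>r\}$, with $\sigma_D=1$, $w=\mathbf U^*$ and cut-off $1/2$.
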